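# An Approximability Dichotomy for Minimum-Cost Repairs under Functional, Inclusion and Exclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-cost repair of an inconsistent database is a consistent database reached by a cheapest set of tuple deletions and insertions. We classify the approximability of this problem for every fixed finite set of functional, non-existential inclusion, and exclusion dependencies, each possibly conditioned by equality selections. Costs are part of the input. The problem either has a polynomial-time approximation scheme or is APX-complete. It is APX-complete when a symmetric, connected part of the conflict graph contains two configurations, a *claw* and a *twist*. In every other case a constant level of the Sherali–Adams hierarchy can be rounded with arbitrarily small loss. Without inclusion dependencies, the dichotomy also holds for unit costs, that is, for cardinality repairs.

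## 1 Introduction

A database that violates its integrity constraints can usually be repaired in many ways, and it is natural to prefer the repairs that change it least. Arenas, Bertossi and Chomicki [2] specified such repairs by logic programs for *binary* integrity constraints, which mention at most two database atoms. Their main examples include functional dependencies and non-existential inclusion dependencies. They also showed that adding weak constraints to the programs selects the repairs with the fewest changes.

That specification hands an NP-hard optimization problem to a general solver, whatever the constraints are. One would like to know for which constraints the difficulty is real.

Livshits, Kimelfeld and Roy [10] answered this question for functional dependencies alone: the problem is polynomial or APX-complete. Their argument simplifies the dependencies of one relation, a few attributes at a time. Inclusion dependencies change the situation. They connect relations, make insertions useful, and bring in minimum cuts alongside matchings. One functional dependency and one inclusion dependency, each harmless alone, can be hard together.

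We classify these interactions at the level of approximation. Our contributions are: (1) A dichotomy between a polynomial-time approximation scheme (PTAS) and APX-completeness, for all finite sets of conditional functional, non-existential inclusion, and exclusion dependencies, with costs in the input. (2) A single structural cause of hardness for this whole class. (3) A single linear programming hierarchy that gives the PTAS whenever that cause is absent.

The only built-in predicate we allow is equality. We do not prove that the cases with a PTAS are exactly solvable in polynomial time, nor that our criterion is decidable.

Section 2 defines the problem, and Section 3 turns it into a vertex cover problem. Section 4 states the dichotomy and its hardness part. Section 5 presents the approximation scheme. Section 6 discusses open issues and related work. All proofs are in the appendix.

## 2 Minimum-Cost Repairs

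Fix a schema and a countably infinite domain $D$. An instance is a finite set of facts. A *selection* $\theta(\bar x)$ is a Boolean combination of equalities among the variables $\bar x$ and constants.

**Definition 1.** A *binary dependency* is a universally quantified sentence of one of the following forms:

- **(F)** $R(\bar x)\wedge\theta(\bar x)\wedge R(\bar y)\wedge\theta(\bar y)\wedge \bar x[X]=\bar y[X]\ \rightarrow\ \bar x[A]=\bar y[A]$;
- **(I)** $R(\bar x)\wedge\theta(\bar x)\ \rightarrow\ S(\bar t)$, where each $t_i$ is a constant or a variable of $\bar x$;
- **(E)** $R(\bar x)\wedge\theta(\bar x)\wedge S(\bar y)\wedge\theta'(\bar y)\wedge\bar x[X]=\bar y[Y]\ \rightarrow\ \mathit{false}$.

Here $A$ is a position, $X$ and $Y$ are possibly empty lists of positions, and $R=S$ is allowed. □

Form (E) includes the constraints that forbid single tuples. Thus the class contains keys, functional dependencies and conditional functional dependencies [7]. Inclusion dependencies may be cyclic.

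Throughout, $\Sigma$ is a fixed finite set of binary dependencies. Let $r^+$ be the closure of an instance $r$ under the dependencies of form (I). If $r'$ is consistent, then so is $r'\cap r^+$. Hence there is no reason to insert a fact outside $r^+$.

**Definition 2.** The input of $\mathrm{MinRep}(\Sigma)$ is an instance $r$ and a nonnegative integer cost for each fact of $r^+$. The task is to find $r'\subseteq r^+$ satisfying $\Sigma$ such that the total cost of $r\,\Delta\, r'$ is minimum. □

With unit costs, the solutions are the cardinality (Dalal) repairs of [2].

**Example 1.** Consider $\mathit{Emp}(\mathit{Name},\mathit{SSN})$ and a table $\mathit{Reg}$ of registered numbers. Let $\Sigma_1$ consist of $\mathit{Name}\to\mathit{SSN}$ and $\mathit{Emp}(x,y)\to \mathit{Reg}(y)$. Let $\Sigma_2$ also contain $\mathit{SSN}\to\mathit{Name}$. We will see that $\Sigma_1$ is hard, while the larger set $\Sigma_2$ is not. □

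## 3 Conflict Graphs

We describe conflicts as competing *demands* for the value of a *cell*. A cell is a name followed by a tuple of domain elements, its arguments. Fix two elements $0,1\in D$ and count them among the constants of $\Sigma$.

For every $t\in\{s\}^+$, a fact $s$ makes the following demands:

- the value $1$ at the cell $t$;
- the value $t[A]$ at $(\varphi,t[X])$, for each $\varphi$ of form (F) whose atom and selection $t$ matches;
- for each $\psi$ of form (E), the value $0$ at $(\psi,t[X])$ if $t$ matches the first atom and selection, and the value $1$ at $(\psi,t[Y])$ if it matches the second.

A negated fact $\neg s$ demands only the value $0$ at the cell $s$. A literal is *viable* if it does not demand two values at one cell. Each literal makes at most $m$ demands, for a constant $m$. Every element in a demand is a constant of $\Sigma$ or occurs in the literal.

**Definition 3.** The *conflict graph* $G$ has all viable literals over $D$ as vertices. Two vertices are adjacent if they demand different values at some cell. □

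Subsets of $G$ are identified with induced subgraphs. Let $U(r)$ consist of the viable facts of $r$ and the literals $\neg s$ with $s\in r^+\setminus r$, weighted by their costs. Let $c_0$ be the cost of the non-viable facts of $r$.

**Proposition 1.** A vertex cover of $U(r)$ of weight $c$ yields, in polynomial time, a consistent instance of cost at most $c_0+c$. A consistent $r'\subseteq r^+$ of cost $c_0+c$ yields a vertex cover of weight $c$. □

## 4 Claws and Twists

Let $C\subset D$ be a finite set containing the constants of $\Sigma$. We use the following terms relative to $C$.

- $[v]$ is the set of elements of the vertex $v$ outside $C$.
- Two sets of vertices are *apart* if no element outside $C$ occurs in both.
- A *copy* of a set of vertices is its image under an injective map $D\to D$ that fixes $C$ pointwise. Copying preserves adjacency and non-adjacency. We always choose copies so that infinitely many elements remain unused.
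- A cell is *global* if its arguments lie in $C$.
- A set of vertices is *settled* if its demands on global cells agree with each other and have values in $C$.

**Definition 4.** A *region* over $C$ is a connected, settled set of at least two vertices that is closed under copies. □

Adjacent vertices of a region share an element outside $C$. Thus sets that are apart in a region are disjoint and have no edges between them.

**Lemma 1.** (a) Let $P$ be finite, connected and settled, with $|P|\ge2$ and $\bigcap_{v\in P}[v]=\emptyset$. Then the copies of $P$ together form a region.

(b) Every region contains an infinite induced path $\rho=\rho_0\rho_1\cdots$ in which each element outside $C$ occurs only finitely often. □

Given a region $L$ and such a path $\rho$, label the vertices of $\rho$ alternately with the signs $+$ and $-$. A *ray* is an induced one-way infinite path in $L$ with alternating signs, some tail of which is a copy of a tail of $\rho$, with the same signs. Rays are *separate* if they have tails that are pairwise apart.

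**Definition 5.** A *claw* is an induced subgraph formed by three separate rays that meet only in their common first vertex and have no other edges between them. A *twist* is an induced two-way infinite path whose two ends are separate rays with incompatible signs: no alternating labelling of the path extends both.

The set $\Sigma$ is *obstructed* if, for some $C$, some region over $C$ and some choice of $\rho$, that region contains both a claw and a twist. □

A claw lets a binary choice propagate in three directions. A twist reverses the choice.

**Example 2** (Example 1 continued). For $\Sigma_1$, the vertices $\mathit{Emp}(a,b)$ and $\neg\mathit{Reg}(b)$, with $a,b$ distinct and outside $C$, form a region. Take
$$\rho=\neg\mathit{Reg}(b_0),\ \mathit{Emp}(a_1,b_0),\ \mathit{Emp}(a_1,b_1),\ \neg\mathit{Reg}(b_1),\ \dots$$
Three copies of $\rho$ that share only $b_0$ form a claw. Two copies that are apart, starting at $\neg\mathit{Reg}(b)$ and $\neg\mathit{Reg}(b')$, become a twist when joined through $\mathit{Emp}(a,b)$ and $\mathit{Emp}(a,b')$ for a new $a$. So $\Sigma_1$ is obstructed. □

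Our main result is the following.

**Theorem 1.** Let $\Sigma$ be a finite set of binary dependencies.

1. If $\Sigma$ is obstructed, then $\mathrm{MinRep}(\Sigma)$ is APX-complete, even with costs in $\{0,1\}$. If $\Sigma$ has no dependency of form (I), this holds with unit costs.
2. If $\Sigma$ is not obstructed, then for every $\varepsilon>0$ there is a polynomial-time $(1+\varepsilon)$-approximation algorithm for $\mathrm{MinRep}(\Sigma)$. □

The first part rests on an embedding of cubic graphs.

**Proposition 2.** If $\Sigma$ is obstructed, there is a constant $b$ with the following property. Given a cubic graph $\Gamma$, one can compute in polynomial time an induced subgraph of $G$ obtained from $\Gamma$ by replacing each edge with a path of odd length between $3$ and $b$. □

In particular, a PTAS exists as soon as one cubic graph has no such subdivision in $G$.

**Example 3** (Example 1 continued). For $\Sigma_2$, the vertices $\mathit{Reg}(b)$ and $\neg\mathit{Emp}(a,b)$ have degree one, so they cannot occur in such a subdivision. Among the remaining vertices, every neighbourhood is a union of two cliques. Hence $\Sigma_2$ is not obstructed.

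If all dependencies have form (I), then $G$ is bipartite, with facts on one side and negated facts on the other. It contains no odd subdivision of $K_4$, so again there is no obstruction. □

## 5 Approximating Repairs

### 5.1 Local distributions

Let $U\subset G$ be finite, with nonnegative weights $w$ and total weight $W$. A *pseudo-distribution* $\mu$ of degree $\ell$ assigns to each $S\subseteq U$ with $|S|\le\ell$ a probability distribution on the independent subsets of $S$. These distributions must agree under restriction. We write $I$ for the resulting formal random independent set, and put
$$\mathrm{val}(\mu)=\sum_{v\in U} w(v)\Pr[v\in I].$$
For fixed $\ell$, maximizing this value is a linear program of polynomial size, the Sherali–Adams relaxation [16].

**Theorem 2.** Suppose that $\Sigma$ is not obstructed. For every $\varepsilon>0$ there are $\ell$ and a polynomial-time algorithm that, given $U$, $w$ and $\mu$ of degree $\ell$, finds an independent set of weight at least $\mathrm{val}(\mu)-\varepsilon W$. □

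Below, *bounded* means bounded in terms of $\Sigma$, $|C|$ and $\varepsilon$. A function of $I$ is *local* if it depends on the membership of boundedly many vertices. We use three standard operations:

- conditioning on a local event of positive probability;
- taking two independent samples $I,J$, by multiplying the local distributions;
- applying a map from independent sets, or pairs of them, to independent sets, where the membership of each output vertex is a local function.

Each operation yields a pseudo-distribution of any desired bounded degree if the original degree is a large enough constant. We nest only boundedly many operations, so we leave degrees implicit. Inequalities between local functions that hold for all independent sets also hold in expectation.

The next lemma replaces an event involving a large set by a local event.

**Lemma 2.** Let $Q\subseteq U$, let $E_v$ be a local event for each $v\in Q$, and let $h\geq1$ be bounded. One can find in polynomial time a *sample* $S\subseteq Q$, with $|S|\le h$, such that
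$$\sum_{v\in Q}w(v)\Pr[E_v\text{ holds and }E_u\text{ fails for all }u\in S]\le w(Q)/h.$$ □

We also *trim* $U$ by discarding the vertices with $\Pr[v\in I]<\delta$. This loses value at most $\delta W$. Afterwards at most $1/\delta$ values are demanded at any cell, since vertices demanding different values are mutually exclusive.

Theorem 2 is proved by induction on the *dimension* $k=\max_{v\in U}|[v]|$, for all $C$ simultaneously. Call a set *shallow* if some set of at most $2k$ elements meets $[v]$ for each of its vertices $v$. Adding these elements to $C$ lowers the dimension, so the induction hypothesis applies to shallow sets.

The first step removes conflicts on global cells.

**Lemma 3.** One can compute in polynomial time a bounded set $C'\supseteq C$, a set $U'\subseteq U$ settled over $C'$, and a pseudo-distribution on $U'$ of value at least $\mathrm{val}(\mu)-\varepsilon W$. □

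By Lemma 1, each component is then a single vertex, is shallow, or lies in a region. That region lacks either a claw or a twist.

### 5.2 Regions without claws

Here the problem reduces to matching. We recall the results on which the reduction relies.

An *extended strip decomposition* of a graph $F$ consists of a graph $H$ and a partition of $V(F)$ into possibly empty sets $\eta(x),\eta(e),\eta(T)$, indexed by the vertices, edges and triangles of $H$. For each end $x$ of an edge $e$ there is also a set $\eta(e,x)\subseteq\eta(e)$. For distinct edges $e,e'$ at $x$, all edges between $\eta(e,x)$ and $\eta(e',x)$ are present. Every other edge of $F$ lies within a part, joins $\eta(x)$ to $\eta(e,x)$, or joins $\eta(T)$ to $\eta(e,x)\cap\eta(e,y)$ for an edge $e=xy$ of $T$.

Let $H'$ be obtained from $H$ by adding, for each edge $e$, a vertex $t_e$ adjacent to both ends of $e$. The *particles* are the following sets, where $e=xy$. A matching $M$ of $H'$ *selects* them as indicated.

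| Particle | Selected when |
|---|---|
| $\eta(x)$ | $x$ is unmatched |
| $\eta(T)$ | no edge of $T$ is in $M$ |
| $\eta(e)\setminus(\eta(e,x)\cup\eta(e,y))$ | none of $e,t_ex,t_ey$ is in $M$ |
| $\eta(x)\cup(\eta(e)\setminus\eta(e,y))$ | $t_ex\in M$ |
| $\eta(x)\cup\eta(y)\cup\eta(e)\cup\bigcup_{T\ni e}\eta(T)$ | $e\in M$ |

The selected particles are pairwise disjoint and have no edges between them [5, Section 3.3]. The indicator that a given particle is selected is an affine function of the incidence vector of $M$.

**Three-in-a-tree theorem** ([6] and [5, Lemma 6.8]; see [13, Theorems 6 and 9]). Given a connected graph $F$ and distinct vertices $z_1,z_2,z_3$, one can find in polynomial time one of the following:

- an induced tree containing $z_1,z_2,z_3$;
- an extended strip decomposition in which no particle meets all of $P_1,P_2,P_3$, whenever these are induced paths ending at $z_1,z_2,z_3$, pairwise disjoint and with no edges between them.

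**Lemma 4.** Assume Theorem 2 in dimensions below $k$. Let $U$ have dimension at most $k$ and lie in a region $L$. In polynomial time one can either certify that $L$ has a claw or find an independent subset of $U$ of weight at least $\mathrm{val}(\mu)-\varepsilon W$. □

### 5.3 Regions without twists

Here the aim is to delete vertices of small total value until only shallow components remain.

Let $X\subset D\setminus C$ be finite. A cell is *over $X$* if its arguments lie in $X\cup C$. The *$X$-type* of a vertex is the set of its demands on cells over $X$, with every value outside $X\cup C$ replaced by $*$.

Two vertices, possibly equal, *clash over $X$* if they make demands on a common cell over $X$ and the two values are not one and the same element of $X\cup C$. Whether they clash depends only on their $X$-types. Call $X$ *active* in $U$ if two vertices of $U$, possibly equal, clash over $X$.

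**Lemma 5.** Let $U$ be connected and not shallow, and suppose that it lies in a region without a twist. Let $j$ be the least size of an active set. One can compute in polynomial time $U'\subseteq U$ and a pseudo-distribution on $U'$ of value at least $\mathrm{val}(\mu)-\varepsilon W$ such that, for every set $X$ of size $j$ active in $U$, fewer $X$-types occur in $U'$ than in $U$. □

The proof attaches an auxiliary ray to each such $X$. The absence of twists lets us exchange parts of two independent sets in a way that respects all these rays at once. Repeated exchanges make the first vertex of most rays almost surely present or almost surely absent. Either outcome eliminates an $X$-type.

## 6 Conclusions

For binary dependencies, a claw together with a twist is the only obstacle to an approximation scheme for minimum-cost repairs. Several issues remain open here: (a) Whether every unobstructed set admits an exact polynomial-time algorithm. (b) Whether obstruction is decidable. (c) The classification for unit costs in the presence of inclusion dependencies, where our PTAS applies but our hardness proof uses zero costs. (d) Referential constraints, order comparisons, and binary constraints such as $R(x,y)\wedge S(x,z)\to y=z$, which Definition 1 does not cover.

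The closest earlier result is the dichotomy of Livshits, Kimelfeld and Roy [10]. For functional dependencies alone it is stronger than ours, since it gives an exact algorithm and a polynomial-time test. On that class the two boundaries coincide unless $\mathrm P=\mathrm{NP}$. Miao et al. [14] sharpened the approximation bounds for the same class, and Kimelfeld and Livshits [8] classified update repairs for unary functional dependencies.

Lopatenko and Bertossi [12] studied cardinality repairs through maximum independent sets. Livshits et al. [11] showed that a single equality-generating dependency can make the minimum repair hard. The work on resilience in [4] concerns deletions under denial constraints without inequalities, which do not express functional dependencies.

Several of our tools are borrowed. Odd subdivisions go back to Poljak [15]. Attaching long paths before applying the three-in-a-tree theorem, and combining particles by matching, follow [5, 13]. Iterating a binary exchange operation to round a linear program is modelled on work on finite-valued constraint satisfaction [9, 17]. The recursion $y\mapsto y^2,\ 2y-y^2$ is the one behind polarization of erasure channels [3].

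## Appendix: Proofs

In the proofs of Lemmas 3–5, $h$ and $1/\delta$ are large bounded integers. For a demand $d$, we write $Q_d$ for the set of remaining vertices of $U$ that make it. Thus $\sum_d w(Q_d)\le mW$.

Up to renaming, there are only boundedly many regions over sets $C$ of bounded size, and boundedly many vertices up to copying. The finitely many auxiliary paths that the algorithms copy can therefore be fixed in advance.

### Proof of Proposition 1

The closure of a set of facts is the union of the closures of its members. It is consistent exactly when their demands agree.

If $I\subseteq U(r)$ is independent, the closure of the facts in $I$ is thus a consistent subset of $r^+$. It contains no $s$ with $\neg s\in I$, so its cost is at most $c_0+w(U(r)\setminus I)$.

Conversely, a consistent $r'$ contains no non-viable fact. The literals of $U(r)$ that are true in $r'$ form an independent set, and the other literals correspond to the remaining changes. □

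### Proof of Lemma 1

(a) The union of the copies is settled and closed under copies. Let $K$ be its component containing $P$, and fix $b\notin C$ not occurring in $P$. For any other $a\notin C$, some $v\in P$ omits $a$. The transposition of $a$ and $b$ fixes $v$, and hence preserves $K$. These transpositions generate all permutations that fix $C$ and move finitely many elements. So $K$ contains every copy of $P$.

(b) Take a path $Q$ from a vertex $v$ to a copy of $v$ that is apart from $v$. Concatenate copies $Q_1,Q_2,\dots$ of $Q$, each starting where the previous one ends and otherwise using new elements. Each element outside $C$ occurs in at most two consecutive $Q_i$. Hence each vertex has finitely many neighbours on this walk. Starting at $v$, always jump to the last neighbour on the walk. The result is the required induced path. □

We will use two consequences.

**(R1)** If a finite connected set $P\subset L$ meets a ray, their union contains a ray starting at any prescribed vertex of $P$. To see this, take the last vertex of the ray adjacent to $P$. It is not in $P$, so we can reach it by an induced path through $P$ and then follow the ray.

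**(R2)** Every $v\in L$ starts a ray that avoids any prescribed finite set of elements outside $[v]\cup C$. Join $v$ to $\rho$, apply (R1), and take a copy that fixes $[v]$.

### Proof of Proposition 2

Take a claw and a twist in one region. Choose $a$ so large that each of their five rays ends in a copy of $\rho_a\rho_{a+1}\cdots$, and so that within the claw, and within the twist, these tails are pairwise apart. Cut each ray at its copy of $\rho_a$, which we call a *port*.

We obtain a finite subdivided claw $K$ with three ports and a path $P^{\rm odd}$ with two ports. The path has odd length, since its ports have equal signs and the two labellings are incompatible. Two legs of $K$ have the same parity, and together they form a path $P^{\rm even}$ of even length. We call $K$, $P^{\rm odd}$ and $P^{\rm even}$ *pieces*.

Choose $n>a$ so that, on each of the five rays, the copy of $\rho_n$ is apart from the finite part just retained. The *handle* of a port is its copy of $\rho_a\cdots\rho_n$.

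Fix two copies of $\rho_a\cdots\rho_n$ that are apart. Join their last vertices by a path $Q$ whose other elements are new. In the union, fix an induced path between their first vertices. Call it the *link*, and let $\lambda$ be its length.

Now take copies of pieces, with their handles, that are pairwise apart. Two ports in different pieces can be joined by a copy of the link, using their handles and a copy of $Q$ with otherwise new elements. Doing this for disjoint pairs of ports creates no additional edges, for two reasons:

- A copy of $Q$ is apart from all pieces and from all other links.
- A handle attaches to its own piece only at its port, and is apart from the other pieces and links.

Use a copy of $K$ for each vertex of $\Gamma$, and join ports according to the edges of $\Gamma$. Inserting a path piece of length $t$ into a connection increases its length by $t+\lambda$. This is odd for one of $P^{\rm odd}$ and $P^{\rm even}$. With at most one insertion per edge, all connections between centres can therefore be made odd. Their lengths are bounded and at least three. □

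### Proof of Lemma 2

If $w(Q)=0$, take $S=\emptyset$. Otherwise draw $v_0,\dots,v_h$ independently from $Q$, with probabilities proportional to $w$. For a fixed draw, the $h+1$ events "$E_{v_i}$ holds and all the other $E_{v_j}$ fail" are local and mutually exclusive. By symmetry, the average probability of the event with $i=0$ is at most $1/(h+1)$. So some $S=\{v_1,\dots,v_h\}$ works, and exhaustive search finds one. □

### Proof of Lemma 3

Trim $U$. Put $C_0=C$, and obtain $C_{i+1}$ from $C_i$ by adding all values demanded in $U$ at cells with arguments in $C_i$. For $i\le h$ these sets have bounded size.

Say that $v$ *leaks* at $i$ if it demands a value outside $C_i$ at a cell with arguments in $C_i$. That value is an element of $v$ in $C_{i+1}\setminus C_i$, so $v$ leaks at most $k$ times. Choose $i<h$ at which the leaking vertices weigh at most $kW/h$. Delete them and put $C'=C_i$.

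There remain boundedly many demands $d$ on cells global for $C'$. For each, choose a sample $S_d\subseteq Q_d$ for the events $v\in I$. Condition on the independent set $I_0=I\cap\bigcup_d S_d$. Keep exactly the vertices all of whose global demands are also made by members of $I_0$.

The retained set is settled. By Lemma 2, the average loss over $I_0$ is at most $mW/h$. Choose the best outcome. The total loss is at most $(\delta+(k+m)/h)W$. □

### Proof of Lemma 4

*Step 1: a decomposition with shallow particles.* We may assume $U\neq\emptyset$. Take copies $\rho^1,\rho^2,\rho^3$ of $\rho$, apart from each other and from $U$. For each $u\in U$ and each $i$, take a path $Q_{u,i}$ in $L$ from $u$ to $\rho^i_0$ whose other elements are new. Choose $n$ so that $\rho_n\rho_{n+1}\cdots$ is apart from $\rho_0$.

Let $F$ consist of $U$, all the $Q_{u,i}$, and the paths $\rho^i_0\cdots\rho^i_n$. Put $z_i=\rho^i_n$. Each $z_i$ has degree one in $F$, and the rest of $\rho^i$ attaches to $F$ only at $z_i$. An induced tree containing $z_1,z_2,z_3$ therefore yields a claw in $L$.

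Otherwise the three-in-a-tree theorem gives a decomposition. Suppose a particle contained pairwise apart vertices $u_1,u_2,u_3\in U$. The sets $Q_{u_i,i}\cup\{\rho^i_0,\dots,\rho^i_n\}$ are pairwise apart and contain induced paths from $u_i$ to $z_i$. This contradicts the theorem.

So a maximal family of pairwise apart vertices of $U$ in a particle has at most two members. Their elements outside $C$ show that the particle's intersection with $U$ is shallow. From now on, intersect all parts and particles with $U$.

*Step 2: a formal random matching.* Choose a sample $S(e,x)\subseteq\eta(e,x)$ for the events $v\in I$. Replace it by $\emptyset$ if $I$ meets it with probability less than $\delta$. Say that $e$ *uses* $x$ if $I$ meets $S(e,x)$. Two edges cannot both use $x$, so at most $1/\delta$ edges have a nonempty sample at $x$.

Let $M$ contain $e$ if $e$ uses both its ends, and $t_ex$ if it uses only $x$. Then $M$ is a matching of $H'$. The selection of any given particle $A$ is a local event; let $q_A$ be its probability. Each vertex lies in only boundedly many particles that can be selected, and in at most one selected particle. Consequently
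$$\sum_A q_A\,w(A)\le W. \tag{1}$$

Remove from $I$ the vertices of $\eta(e,x)$ whenever $e$ does not use $x$. This loses at most $2(\delta+1/h)W$. By the table in Section 5.2, each remaining vertex lies in a selected particle. For $q_A>0$, let $\mu_A$ be $\mu$ conditioned on the selection of $A$ and restricted to $A$. Then
$$\sum_A q_A\,\mathrm{val}(\mu_A)\ge \mathrm{val}(\mu)-2(\delta+1/h)W. \tag{2}$$

*Step 3: rounding.* By induction, find independent sets $I_A\subseteq A$ with $w(I_A)\ge\mathrm{val}(\mu_A)-\delta w(A)$. If $q_A=0$, put $I_A=\emptyset$.

For a matching of $H'$, the union of the selected $I_A$ is independent. Its weight is an affine function $f$ of the incidence vector, with $f(0)\ge0$. Let $y$ be the expected incidence vector of $M$. Then $f(y)=\sum_Aq_Aw(I_A)\le W$.

Edmonds' theorem [18] describes the matching polytope by nonnegativity, the degree inequalities, and $y(E(S))\le(|S|-1)/2$ for odd vertex sets $S$. Our vector $y$ satisfies the degree inequalities and the odd-set inequalities with $|S|\le h$, since these are local. For larger $S$, the degree inequalities give $y(E(S))\le |S|/2$. Hence $(1-1/h)y$ lies in the matching polytope.

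A maximum-weight matching thus gives an independent set of weight at least $(1-1/h)f(y)$. By (1) and (2), this is at least $\mathrm{val}(\mu)-3(\delta+1/h)W$. □

### Proof of Lemma 5

Every edge of $U$ gives an active set of size at most $k$, and the empty set is not active. So $1\le j\le k$. Let $\mathcal X$ be the family of active sets of size $j$.

Let $X\in\mathcal X$. If two vertices of $U$ clash over $X$ at some cell, every element of $X$ is an argument of that cell. Otherwise a smaller set would be active.

*Step 1: a ray for each $X\in\mathcal X$.* Since $U$ is not shallow, it has a vertex $z$ with $[z]\cap X=\emptyset$. Take a path in $U$ to $z$ from a vertex involved in a clash over $X$. Let $u$ be the last vertex on this path that clashes over $X$ with some vertex of $U$.

By (R2), continue from $z$ with a ray avoiding $X$. By (R1), this ray and the subpath from $u$ to $z$ contain a ray $\Lambda$ starting at $u$.

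Each vertex of $\Lambda$ after $u$ either comes later on the path in $U$ or avoids $X$. In the latter case its demands over $X$ are global. In both cases it clashes over $X$ with no vertex of $U\cup\Lambda$. It follows that consecutive vertices of $\Lambda$ conflict at a cell that is not over $X$. Thus every vertex of $\Lambda$ has an element outside $X\cup C$.

A *free copy* of $\Lambda$ is obtained by replacing all its elements outside $X\cup C$ with new ones. The free copy of a vertex $v$ is adjacent to $v'\in U$ exactly when $v$ and $v'$ clash over $X$. The same rule determines adjacency between two free copies.

If $u$ clashed with itself, the only edge between two free copies of $\Lambda$ would join their first vertices. These have equal signs, so we would have a twist. Hence all values that $u$ demands on cells over $X$ lie in $X\cup C$.

Let $\Lambda_X$ be a free copy of $\Lambda$, and let $p_X$ be its first vertex. Define
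$$A_X=\{v\in U: v\text{ clashes with }u\text{ over }X\},\qquad B_X=\{v\in U: v\text{ has the }X\text{-type of }u\}.$$
Both sets are nonempty unions of $X$-type classes. Every vertex of $A_X$ is adjacent to every vertex of $B_X$, and all these vertices contain $X$. The only edges between $\Lambda_X$ and $U$ join $p_X$ to $A_X$.

Use different new elements for different $X$. The rays $\Lambda_X$ are then disjoint and separate. There are also no edges between them. Indeed, a cell common to $\Lambda_X$ and $\Lambda_{X'}$ is over the inactive set $X\cap X'$. If it is global, the demands agree because the region is settled. Otherwise both demanding vertices are copies of vertices of $U$. Those demand the same element of $(X\cap X')\cup C$, and copying does not change it.

*Step 2: exchanges are consistent.* Add the vertices $p_X$ to $U$ with weight zero. Initially they are absent from $I$. We continue to write $U$ for the original vertices.

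For independent sets $I,J$ of the enlarged graph, call $p_X$ *misplaced* if it has sign $+$ and lies in $J\setminus I$, or has sign $-$ and lies in $I\setminus J$. Call the other vertices $p_X\in I\,\Delta\,J$ *well placed*. We claim:

$(*)$ No component of $I\,\Delta\,J$ contains both a misplaced and a well-placed vertex.

Otherwise take a shortest path between two such vertices in $I\,\Delta\,J$. It alternates between $I$ and $J$. Its length is odd if their signs are equal, and even if their signs differ. Together with their two rays it forms a twist. This proves $(*)$.

*Step 3: one round.* Write $y_X=\Pr[p_X\in I]$. A round has two phases.

**Saturation.** For each $X$, choose a sample of $B_X$ for the events $v\in I$. If $I$ meets the sample, add $p_X$ to $I$. This is allowed because $I$ then avoids $A_X$. If $I$ misses the sample, remove $B_X$ from $I$. Perform these changes simultaneously.

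No $y_X$ decreases. Each vertex contains at most $2^k$ members of $\mathcal X$, so the loss is at most $2^kW/h$. Afterwards,
$$\Pr[v\in I]\le 1-y_X\quad(v\in A_X),\qquad \Pr[v\in I]\le y_X\quad(v\in B_X). \tag{3}$$

**Exchange.** Trim the vertices of $U$, leaving the $p_X$ untouched. Take independent samples $I,J$. We define sets $P_0\subseteq P_1\subseteq\cdots\subseteq P_h$ inside $I\,\Delta\,J$.

Let $P_0$ be the set of misplaced vertices. Given $P_i$, choose for each demand $d$ a sample $S_{i,d}\subseteq Q_d$ for the events $v\in P_i$. Obtain $P_{i+1}$ by adding every vertex of $U\cap(I\,\Delta\,J)$ that

- is adjacent to a misplaced vertex, or
- makes a demand contradicting some $d$ with $P_i\cap S_{i,d}\ne\emptyset$.

Membership in $P_{i+1}$ is local. A vertex has at most $m$ demands, each contradicts at most $1/\delta$ others, and the vertex is adjacent to at most $2^k$ of the $p_X$. Every vertex of $P_i$ is connected within $I\,\Delta\,J$ to a misplaced vertex.

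Call $v\in P_i\cap U$ *hidden* if $P_i\cap S_{i,d}=\emptyset$ for one of its demands $d$. By Lemma 2, the expected weight of the hidden vertices is at most $mW/h$.

Choose $i<h$ for which the expected weight of $P_{i+1}\setminus P_i$ is at most $W/h$. Form $I\,\Delta\,P_i$ and $J\,\Delta\,P_i$. Delete from both the hidden vertices and $P_{i+1}\setminus P_i$.

The resulting sets are independent. By symmetry, consider an edge in $I\,\Delta\,P_i$. It joins some $v\in J\cap P_i$ to some $v'\in I\setminus P_i$. As $J$ is independent, $v'\in I\,\Delta\,J$. The vertex $v'$ is not misplaced, and by $(*)$ it is not well placed, so $v'\in U$. Unless $v$ is hidden, $v'$ belongs to $P_{i+1}$. In either case one end of the edge is deleted.

We have obtained two pseudo-distributions. Choose one by a fair coin. The expected loss in this phase is at most $(\delta+(m+1)/h)W$.

Exactly the misplaced vertices $p_X$ changed sides. Thus, for each $X$, one output contains $p_X$ when $p_X\in I\cup J$, and the other contains it when $p_X\in I\cap J$. The new probability is therefore
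$$y_X\pm y_X(1-y_X), \tag{4}$$
each with probability $1/2$ over the coin.

*Step 4: convergence.* Let $\omega_X$ be the total weight of the vertices of $U$ that contain $X$. Then $\sum_X\omega_X\le2^kW$. Consider the potential
$$\Phi=\sum_{X}\omega_Xy_X^2\in[0,2^kW],$$
measured after each saturation. By (4), its expected increase from one round to the next is at least the expectation of $\sum_X\omega_X\,y_X^2(1-y_X)^2$. In one of the first $N$ rounds, this last expectation is at most $2^kW/N$. By the Cauchy–Schwarz inequality, in that round
$$\mathbb E\sum_X\omega_X\,y_X(1-y_X)\le 2^kW/\sqrt N,$$
where $\mathbb E$ is over the earlier coins.

Stop after the saturation of that round. For each $X$, delete $A_X$ if $y_X\ge1/2$, and delete $B_X$ otherwise. Finally delete all the $p_X$. At least one $X$-type disappears for each $X\in\mathcal X$. By (3), the value lost is at most
$$\sum_X\omega_X\min(y_X,1-y_X)\le 2\sum_X\omega_X\,y_X(1-y_X).$$

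The total expected loss is therefore at most
$$\Big(N\big(\delta+(2^k+m+1)/h\big)+2^{k+1}/\sqrt N\Big)W.$$
Choose $N$ first, and then $h$ and $\delta$, to make this at most $\varepsilon W$. There are boundedly many stopping rounds and coin sequences. Try them all and retain the best result. □

### Proof of Theorem 2

We prove the statement for every $C$ and every dimension $k$, with $\ell$ depending on $\Sigma,|C|,k$ and $\varepsilon$. If $k=0$, then $U$ has bounded size. For $\ell\ge|U|$ the pseudo-distribution is a genuine distribution, and exhaustive search suffices.

Let $k\ge1$. Apply Lemma 3 and replace $C$ by $C'$. Treat the components separately. Include every isolated vertex in the solution, and apply the induction hypothesis to the shallow components.

Any other component lies in a region $L$, by Lemma 1(a). Apply Lemma 4. If it does not return the required independent set, then $L$ has a claw. Since $\Sigma$ is not obstructed, $L$ has no twist.

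In that case apply Lemma 5, split the result into components, and repeat on those that are not shallow. Passing to a subset creates no new active set. Hence, along each branch, either the least size $j$ of an active set increases, or it stays fixed and the maximum number of $X$-types over active sets of size $j$ decreases. We have $j\le k$, and the number of types is bounded. After boundedly many repetitions all components are shallow, and the induction hypothesis applies.

At each repetition the components are disjoint, so their errors add up to the chosen error parameter times at most $W$. Choosing the successive parameters small enough gives total error at most $\varepsilon W$. The nesting depth of all operations is bounded. Thus a bounded degree suffices and the running time is polynomial. □

### Proof of Theorem 1

*Part 1.* Membership in APX follows from Proposition 1 and the 2-approximation for weighted vertex cover.

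For hardness, let $\Gamma$ be cubic and let $\Gamma'\subset G$ be given by Proposition 2. It has minimum degree two and no cycle of length at most four.

The graph $\Gamma'$ cannot contain both $s$ and $\neg s$. Otherwise let $a\ne s$ be a neighbour of $\neg s$ in $\Gamma'$, and let $b\neq\neg s$ be a neighbour of $s$ in $\Gamma'$. Then $s\in\{a\}^+$, so $a$ makes every demand of $s$. Hence $a$ is adjacent to $b$, which gives a cycle of length four.

Let $r$ be the set of facts in $\Gamma'$. Each $\neg s\in\Gamma'$ has a neighbour in $r$, so $s\in r^+\setminus r$. Give a fact $s\in r^+$ cost one if $s$ or $\neg s$ belongs to $\Gamma'$, and cost zero otherwise. Then $c_0=0$, and $U(r)$ consists of $\Gamma'$ and vertices of weight zero. Without dependencies of form (I), we have $r^+=r$ and all costs are one.

Let $\tau$ denote the minimum size of a vertex cover. Subdividing an edge twice increases $\tau$ by exactly one. Moreover, any cover of the subdivided graph yields a cover of the original graph with at least one vertex fewer [15]. Since $\tau(\Gamma)\ge|E(\Gamma)|/3$ and the path lengths are bounded, $\tau(\Gamma')=O(\tau(\Gamma))$. With Proposition 1, this is an L-reduction from vertex cover in cubic graphs, which is APX-hard [1].

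*Part 2.* By Proposition 1 it suffices to approximate weighted vertex cover in $U(r)$. The Nemhauser–Trotter theorem [19] reduces this problem in polynomial time, preserving approximation ratios, to an induced subgraph $U$ whose minimum cover has weight $\tau_w\ge w(U)/2$.

Apply Theorem 2, with error $\varepsilon/2$, to a pseudo-distribution of maximum value on $U$. That value is at least the maximum weight of an independent set. The complement of the resulting independent set is a cover of weight at most
$$\tau_w+\varepsilon\, w(U)/2\le(1+\varepsilon)\tau_w.$$ □
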